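\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,cite}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\mathcal{S}_n}
\newcommand{\dW}{d_{\rm Wass}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\op}{{\rm op}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{An elementary proof of Gaussian approximation\\ for Wishart matrices of overall correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mathcal{X}_{n,d}$ be a centered Gaussian $n\times d$ matrix whose covariance is the product of a row covariance function $r$ and a column covariance function $s$, with $r(0)=s(0)=1$. Nourdin and Pu proved that, when $\|r\|_{\ell^1(\Z)}<\sqrt6/2$ and $s\in\ell^{4/3}(\Z)$, the centered and normalized Wishart matrix built from $\mathcal{X}_{n,d}$ is within $O(\sqrt{n^3/d})$, in Wasserstein distance, of the Gaussian matrix with the same covariance. This note gives a short, self-contained proof of their explicit bound. It consists of a linear change of variables and two Gaussian integrations by parts along an interpolation. The proof lowers the constant, and the condition on $r$ is relaxed to $r\in\ell^1(\Z)$.
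\end{abstract}

\section{Introduction and main result}

Let $r,s:\Z\to\R$ be covariance functions (even and positive semidefinite) with $r(0)=s(0)=1$. Given $n,d\ge1$, let $\mathcal{X}_{n,d}=(X_{ik})_{1\le i\le n,\,1\le k\le d}$ have centered, jointly Gaussian entries with
\begin{equation}\label{cov}
\E[X_{ik}X_{j\ell}]=r(i-j)\,s(k-\ell).
\end{equation}
The row and column covariance matrices
\[
R=\big(r(i-j)\big)_{1\le i,j\le n}\qquad\text{and}\qquad S=\big(s(k-\ell)\big)_{1\le k,\ell\le d}
\]
are positive semidefinite and may be singular. We are concerned with the normalized Wishart matrix
\begin{equation}\label{wishart}
\widetilde{\mathcal{W}}_{n,d}=\frac1{\sqrt d}\big(\mathcal{X}_{n,d}\mathcal{X}_{n,d}^T-dR\big),
\end{equation}
and we compare it with the symmetric matrix $\mathcal{G}^{r,s}_{n,d}$ whose entries are centered, jointly Gaussian, and have the same covariances as those of $\widetilde{\mathcal{W}}_{n,d}$. The comparison is made in the \emph{Wasserstein distance}
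\[
\dW(\mathcal{X},\mathcal{Y})=\sup_g\big\{\E[g(\mathcal{X})]-\E[g(\mathcal{Y})]\big\},
\]
where $g$ runs over the real functions of an $n\times n$ matrix that are $1$-Lipschitz for the Hilbert--Schmidt norm $\|\cdot\|_\HS$. We write $\|\cdot\|_\op$ for the operator norm.

\begin{theorem}\label{main}
For all $r,s$ as above and all $n,d\ge1$,
\begin{equation}\label{spectral}
\dW\big(\widetilde{\mathcal{W}}_{n,d},\mathcal{G}^{r,s}_{n,d}\big)\le\|R\|_\op\,(n+1)\sqrt{\frac nd\cdot\frac{\Tr(S^4)}{\Tr(S^2)}}.
\end{equation}
If $r\in\ell^1(\Z)$, then
\begin{equation}\label{summable}
\dW\big(\widetilde{\mathcal{W}}_{n,d},\mathcal{G}^{r,s}_{n,d}\big)\le2\|r\|_{\ell^1(\Z)}\sqrt{\frac{n^3}{\sum_{k,\ell=1}^ds(k-\ell)^2}\Big(\sum_{|k|\le d}|s(k)|^{4/3}\Big)^3}.
\end{equation}
In particular, if $\|r\|_{\ell^1(\Z)}<\sqrt6/2$, then
\begin{equation}\label{NPbound}
\dW\big(\widetilde{\mathcal{W}}_{n,d},\mathcal{G}^{r,s}_{n,d}\big)\le\frac{\|r\|_{\ell^1(\Z)}^{3/2}}{3-2\|r\|_{\ell^1(\Z)}^2}\sqrt{\frac{32n^3}{d}\Big(\sum_{|k|\le d}|s(k)|^{4/3}\Big)^3}.
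\end{equation}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(1)] Inequality \eqref{NPbound} is the main theorem of Nourdin and Pu \cite[Theorem 1.1]{NPu}. The refinement in \cite[Remark 1.2(1)]{NPu}, where $\sum_{k,\ell}s(k-\ell)^2$ replaces the denominator $d$, also follows from \eqref{summable}. Their separate theorem on random $p$-tensors is not treated here.

\item[(2)] By \eqref{summable}, the distance is $O(\sqrt{n^3/d})$ whenever $r\in\ell^1(\Z)$ and $s\in\ell^{4/3}(\Z)$. For independent entries, $d\asymp n^3$ is the threshold for Gaussian approximation in total variation; see \cite{BDER16,BG18,JL15}.

\item[(3)] For $r(k)=\rho^{|k|}$, the bound \eqref{summable} applies to every $\rho\in(0,1)$, whereas the condition $\|r\|_{\ell^1(\Z)}<\sqrt6/2$ requires $\rho<5-2\sqrt6\approx0.101$.
\end{itemize}
\end{remark}

Nourdin and Zheng \cite[Theorem 1.2]{NZ} obtained \eqref{summable} for independent rows, with $\sqrt{192}$ in place of $2$. Both \cite{NZ} and \cite{NPu} view the matrix as a vector of $n(n+1)/2$ double Wiener--It\^o integrals, invoke the Malliavin--Stein bound of \cite{NPR10}, and estimate a contraction for each pair of entries. With correlated rows one must also invert the covariance matrix of this vector. The threshold $\sqrt6/2$ in \cite{NPu} serves to make that matrix diagonally dominant.

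We avoid these steps by means of two observations. First, the row correlation acts on both matrices in Theorem \ref{main} through the same Lipschitz map $M\mapsto R^{1/2}MR^{1/2}$, so nothing needs to be inverted. After diagonalizing $S$, it remains to compare a weighted sum of independent rank-one matrices with the Gaussian orthogonal ensemble (GOE). Second, along the usual interpolation between these two, the whole error is expressed by one product of $n\times n$ matrices, denoted $(I-A)G$ below, whose second moment can be computed exactly.

The interpolation argument is a known one. Lemma \ref{exchange} below is a Stein kernel identity followed by an integration by parts in the Gaussian variable, a device found in Nourdin, Peccati and Swan \cite{NPS14} and Ledoux, Nourdin and Peccati \cite[Proposition 2.4]{LNP15}. Mikulincer \cite{M20} used Stein kernels to bound the quadratic Wasserstein distance for Wishart matrices and tensors, including weighted ones. The quantity $n^3\sum_k\alpha_k^4$ of Lemma \ref{weighted} appears earlier in the entropy bound of Eldan and Mikulincer \cite{EM20} for the off-diagonal entries. For independent columns, Gaunt and Ouimet \cite[Proposition 4.1]{GO26} also work directly with matrices, using the Stein operator of the Wishart law from \cite{BGORS26}; when $R$ is the identity their bound is $n(n+1)^{3/2}/\sqrt{\pi d}$. None of these results is used in our proof.

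\section{Preliminaries}

Write $I$ for the $n\times n$ identity and $\langle M,M'\rangle=\Tr(M^TM')$. Let $\Sym$ be the Euclidean space of real symmetric $n\times n$ matrices with this inner product. For a differentiable $f:\Sym\to\R$, the gradient $\nabla f(M)$ is the \emph{symmetric} matrix such that the derivative of $f$ at $M$ in a direction $H\in\Sym$ is $\langle\nabla f(M),H\rangle$.

Convolution with a smooth probability density supported in the ball of radius $\varepsilon$ changes a $1$-Lipschitz function on $\Sym$ by at most $\varepsilon$. Hence, to bound $\dW$ between symmetric random matrices, it suffices to consider smooth $g:\Sym\to\R$ with $\|\nabla g\|_\HS\le1$ and bounded second derivatives.

We use two classical facts. The first is Gaussian integration by parts: if $\xi$ is a standard Gaussian vector and $h$ is a $C^1$ function such that $h$ and $\nabla h$ have polynomial growth, then
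\begin{equation}\label{ibp}
\E[\xi_jh(\xi)]=\E[\partial_jh(\xi)].
\end{equation}
Applying \eqref{ibp} to $\xi_ih(\xi)$ gives $\E[(\xi_i\xi_j-\delta_{ij})h(\xi)]=\E[\xi_i\partial_jh(\xi)]$, that is,
\begin{equation}\label{ibp2}
\E\big[h(\xi)(\xi\xi^T-I)\big]=\E\big[\xi\,\nabla h(\xi)^T\big]\qquad\text{for $\xi$ in $\R^n$}.
\end{equation}
The second is Young's convolution inequality on $\Z$, in the form
\begin{equation}\label{young}
\|u*u\|_{\ell^2(\Z)}\le\|u\|_{\ell^{4/3}(\Z)}^2.
\end{equation}

From now on, $Z$ is an $n\times d$ matrix with columns $z_1,\dots,z_d$, and $\Xi$ is an $n\times n$ matrix. All the entries of $Z$ and $\Xi$ are independent standard Gaussian variables. Given real weights with $\sum_{k=1}^d\alpha_k^2=1$, set
\begin{equation}\label{WAG}
W=\sum_{k=1}^d\alpha_k(z_kz_k^T-I),\qquad A=\sum_{k=1}^d\alpha_k^2\,z_kz_k^T,\qquad G=\frac{\Xi+\Xi^T}{\sqrt2}.
\end{equation}
Thus $G$ is a GOE matrix independent of $(W,A)$. If $M$ is any one of $z_kz_k^T-I$, $W$ or $G$, then $M$ is centered and
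\begin{equation}\label{moments}
\E[M_{ij}M_{uv}]=\delta_{iu}\delta_{jv}+\delta_{iv}\delta_{ju},\qquad\text{whence}\qquad\E[M^2]=(n+1)I.
\end{equation}
This is immediate for $G$. It follows from the Gaussian fourth moments for $z_kz_k^T-I$, and then from independence for $W$.

\section{Proof of Theorem \ref{main}}

Two lemmas deal with the matrices in \eqref{WAG}. The first allows us to replace $W$ by a multiple of $AG$ inside an expectation.

\begin{lemma}\label{exchange}
Let $a,b\in\R$ and $Y=aW+bG$. If $f:\Sym\to\R$ is bounded and $C^1$ with bounded gradient, then
\begin{equation}\label{key}
b\,\E[f(Y)\,W]=a\,\E[f(Y)\,AG].
\end{equation}
\end{lemma}

\begin{proof}
We show that both sides equal $2ab\,\E[A\nabla f(Y)]$. By the chain rule and the symmetry of $\nabla f$, the gradient of $f(Y)$ with respect to $z_k$ is $2a\alpha_k\nabla f(Y)z_k$. Applying \eqref{ibp2} in the variable $z_k$ for each $k$, we get
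\[
\E[f(Y)\,W]=\sum_{k=1}^d2a\alpha_k^2\,\E\big[z_kz_k^T\nabla f(Y)\big]=2a\,\E[A\nabla f(Y)].
\]
Similarly, the gradient of $f(Y)$ with respect to $\Xi$ is $\sqrt2\,b\nabla f(Y)$. So \eqref{ibp} gives $\E[f(Y)\,\Xi\mid Z]=\sqrt2\,b\,\E[\nabla f(Y)\mid Z]$. Adding the transpose and dividing by $\sqrt2$,
\[
\E[f(Y)\,G\mid Z]=2b\,\E[\nabla f(Y)\mid Z].
\]
Multiply on the left by $A$, which is a function of $Z$, and take expectations. This yields $\E[f(Y)\,AG]=2b\,\E[A\nabla f(Y)]$.
\end{proof}

\begin{lemma}\label{weighted}
We have $\displaystyle\dW(W,G)\le(n+1)\Big(n\sum_{k=1}^d\alpha_k^4\Big)^{1/2}$.
\end{lemma}

\begin{proof}
Let $g:\Sym\to\R$ be smooth, with $\|\nabla g\|_\HS\le1$ and bounded second derivatives. Put $Y_\theta=\cos\theta\,W+\sin\theta\,G$ for $0\le\theta\le\pi/2$. Take the $(i,j)$ entry of \eqref{key} with $f=(\nabla g)_{ij}$ and sum over $i,j$, to find
\[
\sin\theta\;\E\langle\nabla g(Y_\theta),W\rangle=\cos\theta\;\E\langle\nabla g(Y_\theta),AG\rangle.
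\]
Since $\nabla g$ is bounded, we may differentiate under the expectation:
\[
\frac{d}{d\theta}\E[g(Y_\theta)]=\E\big\langle\nabla g(Y_\theta),\cos\theta\,G-\sin\theta\,W\big\rangle=\cos\theta\;\E\big\langle\nabla g(Y_\theta),(I-A)G\big\rangle.
\]
Integrating over $[0,\pi/2]$ gives $|\E[g(G)]-\E[g(W)]|\le\E\|(I-A)G\|_\HS$.

Now $A-I=\sum_k\alpha_k^2(z_kz_k^T-I)$ is a sum of independent centered matrices, and it is independent of $G$. Using \eqref{moments} twice,
\[
\E\|(I-A)G\|_\HS^2=\Tr\big(\E[(A-I)^2]\,\E[G^2]\big)=n(n+1)^2\sum_{k=1}^d\alpha_k^4.
\]
The lemma follows by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $S=O\Lambda O^T$ with $O$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Then $\lambda_k\ge0$ and $\sum_k\lambda_k=d$. Set $\sigma=\sqrt{\Tr(S^2)}>0$ and choose $\alpha_k=\lambda_k/\sigma$ in \eqref{WAG}. The centered Gaussian matrix $R^{1/2}Z\Lambda^{1/2}O^T$ has covariance \eqref{cov}, so it has the law of $\mathcal{X}_{n,d}$. Therefore
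\[
\widetilde{\mathcal{W}}_{n,d}\overset{\rm law}{=}\frac1{\sqrt d}\,R^{1/2}\big(Z\Lambda Z^T-dI\big)R^{1/2}=\Phi(W),\qquad\text{where}\quad\Phi(M)=\frac{\sigma}{\sqrt d}\,R^{1/2}MR^{1/2}.
\]
The map $\Phi$ is linear, and $W$ and $G$ have the same covariance by \eqref{moments}. Hence the centered Gaussian matrix $\Phi(G)$ has the law of $\mathcal{G}^{r,s}_{n,d}$. Moreover, $\|\Phi(M)\|_\HS\le\sigma d^{-1/2}\|R\|_\op\|M\|_\HS$. Lemma \ref{weighted} now gives
\[
\dW\big(\widetilde{\mathcal{W}}_{n,d},\mathcal{G}^{r,s}_{n,d}\big)\le\frac{\sigma\|R\|_\op}{\sqrt d}\,\dW(W,G)\le\frac{\sigma\|R\|_\op}{\sqrt d}\,(n+1)\sqrt{\frac{n\Tr(S^4)}{\sigma^4}},
\]
which is \eqref{spectral}.

Suppose that $r\in\ell^1(\Z)$. Each eigenvalue of $R$ is at most the largest absolute row sum, so $\|R\|_\op\le\|r\|_{\ell^1(\Z)}$. For the trace we use the standard convolution estimate (compare \cite[pp.~134--135]{NP12}). With $u(k)=|s(k)|\mathbf{1}_{\{|k|\le d\}}$, we have $|(S^2)_{k\ell}|\le(u*u)(k-\ell)$, so \eqref{young} yields
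\[
\Tr(S^4)=\sum_{k,\ell=1}^d\big((S^2)_{k\ell}\big)^2\le d\,\|u*u\|_{\ell^2(\Z)}^2\le d\,\Big(\sum_{|k|\le d}|s(k)|^{4/3}\Big)^3.
\]
Since $n+1\le2n$ and $\Tr(S^2)=\sum_{k,\ell=1}^ds(k-\ell)^2$, inequality \eqref{spectral} implies \eqref{summable}.

Finally, suppose that $x=\|r\|_{\ell^1(\Z)}<\sqrt6/2$. As $x\ge r(0)=1$, we have $0<3-2x^2\le1$, and thus $2x\le\sqrt{32}\,x^{3/2}/(3-2x^2)$. Together with $\sum_{k,\ell=1}^ds(k-\ell)^2\ge d$, this shows that \eqref{summable} implies \eqref{NPbound}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BGORS26}
G.~Bailly, R.~E. Gaunt, F.~Ouimet, D.~Richards and R.~von Sachs (2026).
Stein's method for the Wishart distribution. arXiv:2606.04859.

\bibitem{BDER16}
S.~Bubeck, J.~Ding, R.~Eldan and M.~Z. R\'acz (2016).
Testing for high-dimensional geometry in random graphs.
\emph{Random Structures Algorithms} \textbf{49}, 503--532.

\bibitem{BG18}
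S.~Bubeck and S.~Ganguly (2018).
Entropic CLT and phase transition in high-dimensional Wishart matrices.
\emph{Int. Math. Res. Not.} \textbf{2018}, no.~2, 588--606.

\bibitem{EM20}
R.~Eldan and D.~Mikulincer (2020).
Information and dimensionality of anisotropic random geometric graphs.
In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{2256}, Springer.

\bibitem{GO26}
R.~E. Gaunt and F.~Ouimet (2026).
Stein's method for the symmetric matrix normal distribution with an application to the approximation of the Wishart law. arXiv:2606.28678.

\bibitem{JL15}
T.~Jiang and D.~Li (2015).
Approximation of rectangular beta-Laguerre ensembles and large deviations.
\emph{J. Theoret. Probab.} \textbf{28}, 804--847.

\bibitem{LNP15}
M.~Ledoux, I.~Nourdin and G.~Peccati (2015).
Stein's method, logarithmic Sobolev and transport inequalities.
\emph{Geom. Funct. Anal.} \textbf{25}, 256--306.

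\bibitem{M20}
D.~Mikulincer (2020).
A CLT in Stein's distance for generalized Wishart matrices and higher order tensors. arXiv:2002.10846.

\bibitem{NP12}
I.~Nourdin and G.~Peccati (2012).
\emph{Normal Approximations with Malliavin Calculus: From Stein's Method to Universality}. Cambridge University Press.

\bibitem{NPR10}
I.~Nourdin, G.~Peccati and A.~R\'eveillac (2010).
Multivariate normal approximation using Stein's method and Malliavin calculus.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{46}, 45--58.

\bibitem{NPS14}
I.~Nourdin, G.~Peccati and Y.~Swan (2014).
Entropy and the fourth moment phenomenon.
\emph{J. Funct. Anal.} \textbf{266}, 3170--3207.

\bibitem{NPu}
I.~Nourdin and F.~Pu (2021).
Gaussian fluctuation for Gaussian Wishart matrices of overall correlation. arXiv:2103.16630.

\bibitem{NZ}
I.~Nourdin and G.~Zheng (2018).
Asymptotic behavior of large Gaussian correlated Wishart matrices. arXiv:1804.06220; published in \emph{J. Theoret. Probab.} (2022).

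\end{thebibliography}

\end{document}
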